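# Cross-validation for nearest neighbor regression under two moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence rates of $k$-nearest neighbor regression need only two moments of the response. The guarantees for choosing $k$ by cross-validation assume much more: bounded responses, sub-Gaussian noise, or at least eight moments. We determine what ordinary least squares cross-validation does under two moments. When the hold-out method selects $k$ from $\{k_0,\dots,n\}$, the worst-case remainder in its oracle inequality is $k_0^{-2}+n^{-3/4}$, up to logarithmic factors. The upper bound holds in every separable metric space, and the exponent $3/4$ is attained in the plane. For $k_0=1$ the method has no rate of convergence in expectation. Nevertheless, for each fixed Euclidean problem whose best loss is not too small, both hold-out and leave-one-out selection over all $k$ are asymptotically optimal in probability. We also prove that hold-out selection is universally consistent without truncation.

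## 1 Introduction

The number of neighbors in a nearest neighbor estimate is usually chosen by minimizing a cross-validated squared error. The theoretical support for this practice is an oracle inequality, which says that the selected estimate is almost as accurate as the best candidate.

The two halves of the theory rest on different assumptions. For a prescribed $k$, bounded conditional variance gives the minimax rate [6, Theorem 6.2], and $\mathrm EY^2<\infty$ gives consistency [15]. For a selected $k$, the standard oracle inequality assumes a bounded response [6, Theorem 7.1], and the classical optimality theorem needs at least eight moments [13]. To our knowledge, it has remained open whether cross-validation works under the two moments that the estimate itself requires.

There are two obstacles. A large training response makes the candidates large on a region that the validation sample may miss. A large validation response rewards any of the $n$ candidates that happens to lean toward it. We find the cost of each effect.

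**Main results.** Suppose that $\mathrm E(Y^2\mid X)\le1$, that the training and validation samples both have size $n$, and that $\ell(k)$ is the integrated squared error with $k$ neighbors. Theorem 1 shows that the hold-out choice $\hat k\in\{k_0,\dots,n\}$ satisfies

$$
\mathrm E\,\ell(\hat k)\le(1+\varepsilon)\,\mathrm E\min_{k_0\le k\le n}\ell(k)+\frac C\varepsilon\left(\frac{\log(ek_0)}{k_0^2}+\frac{\log^2n}{n^{3/4}}\right).
$$

Both terms are necessary up to the logarithms, whatever the leading constant (Corollary 1). Theorems 2 and 3 give asymptotic optimality of the hold-out and leave-one-out methods under two moments. Theorem 4 gives universal consistency under $\mathrm EY^2<\infty$ alone.

**Motivation.** One can guard against heavy tails by clipping the estimates or by changing the validation criterion. Our question concerns the unmodified procedure, since that is the one commonly run.

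**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the lower bounds and the assumptions. Section 5 proves the upper bounds, Section 6 applies them, and Section 7 concludes.

## 2 Related Work

For bounded responses, hold-out selection among $n$ bounded candidates has a remainder of order $\log n/n$ [6, Chapter 7]. Wegkamp [17] and van der Vaart, Dudoit and van der Laan [16] allow unbounded noise in regression with bounded candidates. Under finitely many moments their remainders grow as a power of the number of candidates. Lecué and Mitchell [12] treat losses with exponential tails. These results do not cover $n$ unbounded candidates under two moments.

For leave-one-out selection with a fixed design, Li [13] proved asymptotic optimality under conditions that include $\mathrm E\xi^{4r}<\infty$ and $\sum_k(nR(k))^{-r}\to0$ for an integer $r$. Here $\xi$ is the noise and $R(k)$ is the risk. With $n-1$ candidates of bounded risk, the second condition forces $r\ge2$. Andrews [1] extended this theory to heteroskedastic noise. Azadkia [2] obtained an additive error of order $\sqrt{\log n/n}$ for sub-Gaussian noise. Recent consistency results for unbounded responses [7, 9] concern deterministic smoothing parameters.

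Several of our tools are borrowed. Localized envelopes appear in [5], and they are used for heavy-tailed least squares over fixed function classes in [8, 11]. The modulus in Condition 1 comes from the theory of the Skorokhod space [3]. Lemma 4 uses the stopping argument of Hoffmann-Jørgensen [10]. Lemma 5 applies McDiarmid's inequality on product cells, around the conditional mean and with cell-dependent constants, as in Wu and Zhang [18].

The new ingredients are the following.

■ The normalized family of all $n$ nearest neighbor estimates has a squared envelope with mean only $O(n^{1/4}\log n)$, without any smoothness or dimension assumption (Lemmas 1 and 2).

■ A planar construction shows that the resulting exponent $3/4$ is exact (Example 3).

## 3 Notations and Definitions

■ The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We take $n\ge3$ and set

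$$
\tau=n^{-3/4}\log^2n,\qquad \delta=\tfrac12n^{-1/4}\log n<1.
$$

We write $A_n\le B_n+O_P(\tau)$ when $(A_n-B_n)_+/\tau$ is bounded in probability.

■ The feature $X$ takes values in a separable metric space and has law $\mu$. The response $Y$ is real. Put $m(x)=\mathrm E(Y\mid X=x)$ and $\xi=Y-m(X)$. Closed balls are denoted by $B(x,r)$.

■ The training sample $\mathcal T=(X_i,Y_i)_{i\le n}$ and the validation sample $(X'_j,Y'_j)_{j\le n}$ consist of independent copies of $(X,Y)$.

■ Let $(X_{(i)}(x),Y_{(i)}(x))$ be the training pairs in order of distance from $x$, with ties broken by index. Define

$$
f_k(x)=\frac1k\sum_{i\le k}Y_{(i)}(x),\qquad u_k=f_k-m,\qquad \ell(k)=\int u_k^2\,d\mu .
$$

■ For vectors, $\langle a,b\rangle_n=n^{-1}\sum_ja_jb_j$, with norm $\|\cdot\|_n$. Functions inside these brackets are evaluated at the validation points. Put

$$
\ell'(k)=\|u_k\|_n^2,\qquad Z(k)=\langle\xi',u_k\rangle_n,\qquad \Phi(k)=\ell'(k)-2Z(k).
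$$

**Definition 1 (Hold-out selection).** The index $\hat k$ is any measurable minimizer of $\|Y'-f_k\|_n^2$ over $k_0\le k\le n$. Equivalently, it minimizes $\Phi(k)$.

**Definition 2 (Leave-one-out selection).** For design points $x_1,\dots,x_n$, let $N_k(j)$ index the $k$ nearest neighbors of $x_j$ among the other points. Let $A_k$ be the matrix with entries $A_k(j,i)=k^{-1}I\{i\in N_k(j)\}$. The index $\tilde k$ minimizes $\mathrm{CV}(k)=\|\mathbf Y-A_k\mathbf Y\|_n^2$ over $1\le k<n$. With $\mathbf m=(m(x_j))_j$, the loss and the risk are

$$
L(k)=\|A_k\mathbf Y-\mathbf m\|_n^2,\qquad R(k)=\mathrm EL(k).
$$

**Definition 3 (Worst-case remainder).** For $A>1$,

$$
\rho_A(n,k_0)=\sup\Big\{\mathrm E\ell(\hat k)-A\min_{k_0\le k\le n}\mathrm E\ell(k)\Big\}.
$$

The supremum runs over all separable metric spaces and all distributions with $\mathrm E(Y^2\mid X)\le1$.

Besides textbook inequalities, we use three published results.

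**Nemirovski's inequality [4].** Independent centered random vectors $V_j\in\mathbb R^p$ satisfy

$$
\mathrm E\Big\|\sum_jV_j\Big\|_\infty^2\le8\log(2p)\sum_j\mathrm E\|V_j\|_\infty^2 .
$$

**McDiarmid's inequality [14].** If a function $F$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then $\mathrm P(|F-\mathrm EF|\ge t)\le2\exp(-2t^2/\sum_ic_i^2)$.

**Stone's lemma [6, Lemma 6.2 and Corollary 6.1].** There is a constant $\gamma_d$ such that, for every probability measure $\mu$ on $\mathbb R^d$, every $z$ and every $a>0$,

$$
\mu\{x:\mu(B(x,\|x-z\|))\le a\}\le\gamma_da .
$$

Also, in a finite subset of $\mathbb R^d$ with distinct pairwise distances, each point is among the $k$ nearest neighbors of at most $\gamma_dk$ others.

## 4 The Limitations of Validation under Two Moments

### 4.1 Limitations in three cases

All three examples satisfy $\mathrm E(Y^2\mid X)\le1$. In each of them $n$ is sufficiently large, and the conclusion holds for every choice of the minimizer $\hat k$.

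**Example 1 (Searching over all $k$).** Let $X$ be uniform on $[0,1]^d$. Let $Y$ be independent of $X$, with mean $0$ and variance $1$, so that $\mathrm E\ell(n)=1/n$. Take $k_0=1$. For every $b\ge0$,

$$
\mathrm E\ell(\hat k)\ge c_d\,\mathrm E\big(Y^2I\{|Y|>4n^{3/2}b\}\big)\,\mathrm P(|Y|\le b)^{2n-1}.\tag{1}
$$

**Proof.** Constants here depend on $d$. Let $V_1$ and $V_2$ be the sets of points whose first, respectively second, nearest neighbor is $X_1$. Put $r=n^{-1/d}$.

With probability bounded below, $B(X_1,5r)$ lies in the cube and contains exactly one other training point, at a distance between $r$ and $2r$ from $X_1$. Then $V_1$ and $V_2$ each contain an open ball of radius $r/2$. Since $\mathrm E\mu(V_1)=1/n$, Markov's inequality lets us also require $\mu(V_1)\le C/n$. Hence, with probability at least $c$, we have $\mu(V_1)\ge c/n$, no validation point lies in $V_1$, and some validation point lies in $V_2$. This event is independent of the responses.

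Suppose in addition that $|Y_1|>4n^{3/2}b$ and that the other $2n-1$ responses have modulus at most $b$. For $k=1$, the squared validation residuals sum to at most $4nb^2$. For $k\ge2$, the residual at a point of $V_2$ has modulus at least $|Y_1|/n-2b>2\sqrt n\,b$. Thus $\hat k=1$ and $\ell(\hat k)\ge cY_1^2/n$. Replacing the index $1$ by each training index gives $n$ disjoint events, and summing proves (1). ∎

**Note 1.** Take $b=0$, and let $Y=\pm\sqrt n$ with probability $1/(2n)$ each and $Y=0$ otherwise. Then $\mathrm E\ell(\hat k)\ge c_d$, so the method is not uniformly consistent even for $m=0$. For a fixed law of $Y$, taking $b=\sqrt n$ gives $\mathrm E\ell(\hat k)\ge c_d\,\mathrm E(Y^2I\{|Y|>4n^2\})$. This can tend to zero arbitrarily slowly.

**Example 2 (An unseen training outlier).** For $k_0\le n/10$ there is a distribution on $\mathbb R^{n+1}\times\mathbb R$ such that

$$
\mathrm P\big(\ell(\hat k)\ge c\,k_0^{-2}\big)\ge c,\qquad \mathrm E\ell(n)\le3/n .
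$$

**Proof.** Let $e_1,\dots,e_{n+1}$ be the unit vectors, and use the following atoms.

■ The origin has mass $1/2-1/n$ and response $0$.

■ The point $g=3e_{n+1}$ has mass $1/n$ and response $1$.

■ Each $e_i$, $i\le n$, has mass $1/(2n)$. Its response is $-\sqrt n$ (an outlier) with probability $1/n$, and $0$ otherwise.

Then $\mathrm E\ell(n)=\mathrm{Var}(Y)/n+\mathrm{Var}(m(X))\le3/n$.

Consider the following event. The training sample has exactly one outlier, which is alone at its atom $e_*$. It has exactly one point at $g$ and at least $n/4$ points at the origin. The validation sample has no outlier, no point at $e_*$, and at least one point at $g$. By Poisson approximation, the probability of this event has a positive limit.

On this event $f_{k_0}$ predicts every validation response away from $g$ exactly, and $f_{k_0}(g)=1/k_0$. For $k>k_0$ we have $f_k(g)\le1/k$, which gives a strictly larger error. So $\hat k=k_0$, and

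$$
\ell(\hat k)\ge\frac1{2n}\Big(\frac{\sqrt n}{k_0}-\frac1{\sqrt n}\Big)^2\ge\frac{0.4}{k_0^2}.\qquad∎
$$

**Example 3 (A validation outlier).** For $k_0\le n/10$ there is a distribution on $\mathbb R^2\times\mathbb R$ such that

$$
\mathrm P\big(\ell(\hat k)\ge c\,n^{-3/4}\big)\ge c,\qquad \min_{k\ge k_0}\mathrm E\ell(k)\le C/n .
$$

**Proof.** Let $M=\lceil6n^{1/4}\rceil$ and $p=1/(2M)$. We write $z$ for the point $(z,0)$.

| Atom | Mass | Response |
|---|---|---|
| $z=1,\dots,M$ | $p$ each | $\pm\sqrt n$ with probability $1/(2n)$ each, otherwise $0$ |
| $P_1=(0,0.2)$ | $p/4$ | $+1$ |
| $Q_1=(0,-0.25)$ | $p/4$ | $-1$ |
| $P_0=(0,0.3)$ | $(1-p)/4$ | $+1$ |
| $Q_0=(0,-0.3)$ | $(1-p)/4$ | $-1$ |

*The bias at each $z$ is a narrow tent in $k$.* Seen from $z$, the atoms $1,\dots,\min(2z,M)$ come first. They are followed by $P_1$, then $Q_1$, then the equidistant pair $P_0,Q_0$, and finally the rest of the axis.

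Let $\Delta$ be the largest of the following quantities: the absolute deviations from their means of the training counts of $P_1$, of $Q_1$, and of the sets $\{1,\dots,j\}$ for $j\le M$; and

$$
\max_{j\le n}\Big|\sum_{i\le j}\big(I\{X_i=P_0\}-I\{X_i=Q_0\}\big)\Big|.
$$

The Dvoretzky–Kiefer–Wolfowitz and Doob inequalities give $\mathrm E\Delta^2\le Cn$.

Let $r,n_P,n_Q$ be the training counts of $\{1,\dots,\min(2z,M)\}$, $P_1$ and $Q_1$. Up to an error of at most $\Delta$, the sum $\sum_{i\le k}m(X_{(i)}(z))$ equals

$$
\min\{(k-r)_+,n_P\}-\min\{(k-r-n_P)_+,n_Q\}.
$$

Replace the counts by their means, and put $\psi(y)=(pn/4-|y-pn/4|)_+$. We obtain

$$
\Big|\sum_{i\le k}m(X_{(i)}(z))-\psi\big(k-\min(2z,M)pn\big)\Big|\le6\Delta.\tag{2}
$$

*Risks.* Let $n/10\le k\le n/5$. The training noise contributes at most $1/k$ to $\mathrm E\ell(k)$. The four atoms off the axis are predicted exactly unless $\{P_0,P_1\}$ or $\{Q_0,Q_1\}$ holds fewer than $n/5$ training points, which has probability $O(1/n)$. By (2),

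$$
\mathrm E\ell(k)\le\frac Cn+\frac{2p}{k^2}\sum_{z=1}^M\psi\big(k-\min(2z,M)pn\big)^2 .
$$

Fix $z\in[M/10,M/6]$. At $k=\lceil(2z+1)pn\rceil$ every tent vanishes, so this candidate has risk at most $C/n$. At $k_z=\lceil(2z+\frac14)pn\rceil$ only the tent of $z$ is nonzero, so $\mathrm E\ell(k_z)\le13p^3$. Both indices lie in $[n/10,n/5]$.

Since $pn/\sqrt n\to\infty$, inequality (2) and Chebyshev's inequality give $k_zf_{k_z}(z)\ge pn/5$ with probability tending to one, uniformly in $z$. In that case $f_{k_z}(z)\ge p$.

*Selection.* Let $E_z$ be the event that exactly one validation pair has $\xi'_j\ne0$, and that this pair is $(z,+\sqrt n)$. These events are disjoint and independent of $\mathcal T$, and

$$
\mathrm P(E_z)=\tfrac p2\big(1-\tfrac1{2n}\big)^{n-1}\ge p/4.
$$

On $E_z$ we have $Z(k)=f_k(z)/\sqrt n$ for all $k$. Given $E_z$, the other validation points have a law bounded by $2\mu$. Hence

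$$
\mathrm E(\ell'(k_z)\mid E_z)\le\big(2+\tfrac1{np}\big)\mathrm E\ell(k_z)\le39p^3 .
$$

By Markov's inequality, with conditional probability at least $1/2$,

$$
\Phi(k_z)\le117p^3-2p/\sqrt n\le-p/\sqrt n .
$$

Since $-2Z(\hat k)\le\Phi(\hat k)\le\Phi(k_z)$, this forces $f_{\hat k}(z)\ge p/2$ and therefore $\ell(\hat k)\ge p^3/4$. Summing over $z\in[M/10,M/6]$ gives a total probability bounded below. ∎

**Note 2.** In Example 3, discarding every $k<n/10$ still does not restore the remainder $\log n/n$ of the bounded theory.

### 4.2 Assumptions

**Assumption 1 (Two conditional moments).** $\mathrm E(Y^2\mid X)\le1$. In particular, $|m|\le1$ and $\mathrm E(\xi^2\mid X)\le1$.

The value $1$ is a normalization. Selection is invariant under rescaling of $Y$, so a bound $\Lambda$ multiplies the remainders by $\Lambda$ and need not be known.

**Assumption 2 (Fixed noisy Euclidean problem).** The law of $(X,Y)$ on $\mathbb R^d\times\mathbb R$ does not depend on $n$, the variable $\|X-x\|$ has no atoms for any $x$, and $\mathrm E\xi^2>0$.

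**Assumption 3 (Fixed design).** We observe $Y_j=m(x_j)+\xi_j$ with $|m|\le1$. The $\xi_j$ are i.i.d. from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. The design is deterministic and may change with $n$. For a fixed $\gamma$, the degrees $d_i(k)=\#\{j:i\in N_k(j)\}$ satisfy $d_i(k)\le\gamma k$.

By Stone's lemma, the degree condition holds for all designs in $\mathbb R^d$ with distinct distances.

## 5 Oracle Inequalities under Two Moments

Under two moments, a union bound costs the number of candidates instead of its logarithm. We therefore divide the candidates into a small number of cells and control each cell by its first and last members.

**Condition 1 (Partition of the candidates).** Put $a_1=1$ and $a_{t+1}=a_t+\lfloor\delta a_t\rfloor+1$. The intervals $J_t=[a_t,a_{t+1})\cap\{1,\dots,n\}$, for $a_t\le n$, partition the indices. For functions $S_1,\dots,S_n$, define

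$$
\omega_t(x)=\max_{a\le k\le b\text{ in }J_t}\min\big\{|S_k(x)-S_a(x)|,\ |S_b(x)-S_k(x)|\big\}.
$$

Two indices in $J_t$ differ by at most $\delta a_t$, and $a_{t+1}\ge(1+\delta)a_t$. So there are at most $1+\delta^{-1}\log_2n$ intervals, and at most $2+1/\delta$ of them meet a block $[K,2K)$. A single jump of the sequence $S_k(x)$, however large, does not make $\omega_t(x)$ large.

We first prove five lemmas.

**Lemma 1.** Let $\nu$ be a probability measure and $s_k=\int S_k^2\,d\nu<\infty$. If a set $\mathcal K$ of indices meets $M$ of the intervals, then

$$
\int\max_{k\in\mathcal K}\frac{S_k^2}{1+s_k+\tau k^2}\,d\nu\le8M\Big(1+\log_2\big(1+\max_ks_k\big)\Big)+2\int\max_t\frac{\omega_t^2}{1+\tau a_t^2}\,d\nu .
$$

**Proof.** Divide $\mathcal K$ into the cells $\{k\in\mathcal K\cap J_t:2^r\le1+s_k<2^{r+1}\}$, $r\ge0$. Let $a$ and $b$ be the first and last members of a nonempty cell. Every member $k$ satisfies $|S_k|\le\max(|S_a|,|S_b|)+\omega_t$, and so

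$$
\frac{S_k^2}{1+s_k+\tau k^2}\le2^{1-r}(S_a^2+S_b^2)+\frac{2\omega_t^2}{1+\tau a_t^2}.
$$

The first term has integral at most $8$. Sum the first term over the cells and maximize the second. ∎

**Lemma 2.** Under Assumption 1,

$$
\Gamma=\max_{k\le n}\frac{Z(k)^2}{\ell(k)+k^{-2}+\tau}\quad\text{satisfies}\quad\mathrm E\Gamma\le C\tau .
$$

**Proof.** Take $S_k=ku_k$ and $\nu=\mu$, so that $s_k=k^2\ell(k)$. Nemirovski's inequality, applied conditionally on $\mathcal T$, gives

$$
\mathrm E(\Gamma\mid\mathcal T)\le\frac{8\log(2n)}n\,D,\qquad D=\int\max_k\frac{S_k^2}{1+s_k+\tau k^2}\,d\mu .
$$

It suffices to prove $\mathrm ED\le Cn^{1/4}\log n$. We have $\mathrm Es_k\le4k^2$, so $\mathrm E\max_ks_k\le4n^3$. By Jensen's inequality, the first term in Lemma 1 has mean at most $C\delta^{-1}\log^2n\le Cn^{1/4}\log n$.

For the second term, fix $x$ and condition on $X_1,\dots,X_n$. Let $W_k=\sum_{i\le k}\xi_{(i)}(x)$. Its increments are independent and centered, with variance at most $1$. The increments of $S_k(x)-W_k$ have modulus at most $2$. Hence $\omega_t(x)\le2\delta a_t+w_t$, where $w_t$ is the modulus of Condition 1 computed for $W$.

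Suppose that $w_t\ge\lambda>0$, with witnesses $a\le k\le b$. Let $\theta$ be the first index in $J_t$ with $|W_\theta-W_{a_t}|\ge\lambda/2$. Since $|W_k-W_a|\ge\lambda$, this index exists and $\theta\le k$. Since $|W_b-W_k|\ge\lambda$, the walk afterwards moves at least $\lambda/2$ away from $W_\theta$ within $J_t$. Kolmogorov's inequality, used before and after the stopping time $\theta$, yields

$$
\mathrm P(w_t\ge\lambda)\le(4\delta a_t/\lambda^2)^2 .
$$

The $a_t$ grow geometrically. Splitting at $a_t=\tau^{-1/2}$ therefore gives

$$
\sum_t\frac{a_t^2}{(1+\tau a_t^2)^2}\le\sum_t\min\{a_t^2,\ \tau^{-2}a_t^{-2}\}\le\frac4{\tau\delta}.
$$

It follows that

$$
\mathrm P\Big(\max_t\frac{w_t^2}{1+\tau a_t^2}\ge y\Big)\le\frac{64\delta}{\tau y^2},
$$

so this maximum has mean at most $16\sqrt{\delta/\tau}$. Consequently,

$$
\mathrm E\max_t\frac{\omega_t(x)^2}{1+\tau a_t^2}\le\frac{8\delta^2}\tau+32\sqrt{\frac\delta\tau}\le Cn^{1/4}.
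$$

Integrating over $x$ finishes the proof. ∎

**Lemma 3.** Let the functions $g_k$ and the numbers $B_k>0$ depend only on $\mathcal T$, with $0\le g_k\le B_k$. For $\varepsilon\in(0,1)$ there is a variable $G\ge0$ with $\mathrm E(G\mid\mathcal T)\le2$ such that, for all $k\le n$,

$$
(1-\varepsilon)\int g_k\,d\mu\le\frac1n\sum_jg_k(X'_j)+\frac{B_k(2\log k+G)}{2\varepsilon n}.
$$

**Proof.** Put $\lambda_k=2\varepsilon/B_k$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\int e^{-\lambda_kg_k}d\mu\le\exp(-\lambda_k(1-\varepsilon)\int g_k\,d\mu)$. Hence

$$
H_k=\exp\Big(\lambda_k\sum_j\Big[(1-\varepsilon)\int g_k\,d\mu-g_k(X'_j)\Big]\Big)
$$

has conditional mean at most $1$. Take $G=(\log\sum_kk^{-2}H_k)_+$. Then $\log H_k\le2\log k+G$ and $\mathrm E(G\mid\mathcal T)\le\pi^2/6$. ∎

To use Lemma 3 we need a range for $u_k$. The next lemma shows that, outside a negligible set, the range is governed by the largest response divided by $k$.

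**Lemma 4.** Under Assumption 1, put

$$
\Theta=\max_i|Y_i|+2n^{1/4},\qquad \bar u_k=u_k\,I\{|f_k|\le10+5\Theta/k\}.
$$

Then $\mathrm E\Theta^2\le10n$ and $\bar u_k^2\le B_k:=242+50\Theta^2/k^2$. Moreover,

$$
T=\sum_{k\le n}k^2\int(u_k^2-\bar u_k^2)\,d\mu\quad\text{satisfies}\quad\mathrm ET\le2n^{-1/4}.
$$

**Proof.** The first two claims follow from $\max_iY_i^2\le\sum_iY_i^2$ and $|m|\le1$.

Put $h=k+n^{1/4}$. Any sequence of at most $k$ independent variables $\alpha_i\ge0$ with $\mathrm E\alpha_i^2\le1$ satisfies

$$
\mathrm P\Big(\sum_i\alpha_i>4\big(2h+\max_i\alpha_i\big)\Big)\le h^{-4}.\tag{3}
$$

To see this, cut the sequence into consecutive runs, closing a run as soon as its sum exceeds $2h$. Every run has sum at most $2h+\max_i\alpha_i$, so the event in (3) requires at least four closed runs. Given the earlier runs, the remaining terms have total mean and variance at most $k$. By Chebyshev's inequality, a further run closes with probability at most $k/h^2\le1/h$. This proves (3).

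Now fix $x$, condition on the training features, and let $\alpha_i=|Y_{(i)}(x)|$ for $i\le k$. Let $E$ be the event $|f_k(x)|>10+5\Theta/k$. On $E$ we have $\sum_i\alpha_i>5(2h+\max_i\alpha_i)$. So, for each $i$, the event in (3) occurs for the sequence with $\alpha_i$ removed, and that event is independent of $\alpha_i$. Therefore

$$
\mathrm E\big(k^2f_k(x)^2I_E\big)\le k\sum_{i\le k}\mathrm E(\alpha_i^2I_E)\le k^2h^{-4}\le(k+n^{1/4})^{-2}.
$$

On $E$ we also have $|u_k(x)|\le1.1|f_k(x)|$. Integrate over $x$ and sum over $k$. ∎

**Lemma 5.** Under Assumptions 1 and 2 there is $c_0>0$, depending on the distribution, such that

$$
\mathrm P\big(\ell(k)\ge c_0/k\text{ for all }k\le n^{3/8}\big)\to1 .
$$

**Proof.** Let $K=\lfloor n^{3/8}\rfloor$, $\mathbf X=(X_1,\dots,X_n)$ and

$$
F_k=\int\min\{1,ku_k^2\}\,d\mu\le k\ell(k).
$$

*Concentration given the design.* Let $V_{ik}$ be the set of points having $X_i$ among their $k$ nearest neighbors, so that $\sum_i\mu(V_{ik})=k$. Let $r_k(x)$ be the distance from $x$ to its $k$th neighbor. By Stone's lemma,

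$$
\max_i\mu(V_{iK})\le2\gamma_dK/n+\mu\{x:\mu(B(x,r_K(x)))>2K/n\}.
$$

The last term has mean at most $\mathrm P(\mathrm{Bin}(n,2K/n)<K)\le e^{-K/4}$. So, with probability tending to one, for all $k\le K$,

$$
\sum_i\mu(V_{ik})^2\le(2\gamma_d+1)K^2/n\le(2\gamma_d+1)n^{-1/4}.
$$

Given $\mathbf X$, the responses are independent, and changing $Y_i$ changes $F_k$ by at most $\mu(V_{ik})$. McDiarmid's inequality and a union bound show that $\max_{k\le K}|F_k-\mathrm E(F_k\mid\mathbf X)|\to0$ in probability.

*The conditional mean.* Let $\varphi_x$ be the characteristic function of $Y$ given $X=x$. Since $\mathrm E\xi^2>0$, there is $a\in(0,1)$ for which

$$
\mathcal G=\{x:|\varphi_x(t)|\le e^{-at^2}\text{ for all }|t|\le a\}
$$

has positive measure. Let $\mathcal G_n$ be the set of $x$ such that, for every $k\le K$, at least half of the $k$ nearest neighbors of $x$ lie in $\mathcal G$. Using $\min(1,y^2)\ge(1-\cos ay)/2$ and conditional independence, we get

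$$
\mathrm E(F_k\mid\mathbf X)\ge\tfrac12\big(1-e^{-a^3/2}\big)\mu(\mathcal G_n),\qquad k\le K .
$$

It remains to show that $\mathrm E\mu(\mathcal G\setminus\mathcal G_n)\to0$. By the Lebesgue–Besicovitch theorem, $\mu$-almost every $x\in\mathcal G$ lies in the support of $\mu$ and is a density point of $\mathcal G$. Fix such an $x$ and $\eta\in(0,1/4)$. Choose $r>0$ with $\mu(B(x,s)\setminus\mathcal G)\le\eta\,\mu(B(x,s))$ for all $s\le r$.

Given $r_{k+1}(x)=s$, the first $k$ neighbors form an unordered i.i.d. sample from $\mu$ conditioned on $B(x,s)$. Hence

$$
\mathrm P(x\notin\mathcal G_n)\le\mathrm P(r_{K+1}(x)>r)+\sum_{k\ge1}2^k\eta^{k/2}.
$$

Let $n\to\infty$ and then $\eta\to0$. Dominated convergence completes the proof. ∎

**Theorem 1.** Under Assumption 1, for all $1\le k_0\le n$ and $0<\varepsilon\le1$,

$$
\mathrm E\ell(\hat k)\le(1+\varepsilon)\,\mathrm E\min_{k_0\le k\le n}\ell(k)+\frac C\varepsilon\left(\frac{\log(ek_0)}{k_0^2}+\frac{\log^2n}{n^{3/4}}\right).
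$$

**Proof.** First let $\varepsilon\le1/4$. Apply Lemma 3 to $g_k=\bar u_k^2$. By Lemma 4, for all $k$,

$$
(1-\varepsilon)\ell(k)\le\ell'(k)+\frac T{k^2}+\frac{(121+25\Theta^2/k^2)(2\log k+G)}{\varepsilon n}.
$$

The definition of $\Gamma$ gives

$$
2|Z(k)|\le\varepsilon\big(\ell(k)+k^{-2}+\tau\big)+\Gamma/\varepsilon.\tag{4}
$$

Together these imply, simultaneously for all $k$,

$$
(1-2\varepsilon)\ell(k)\le\Phi(k)+U\,\frac{\log(ek)}{k^2}+V,\tag{5}
$$

where

$$
U=T+\varepsilon+\frac{25\Theta^2(2+G)}{\varepsilon n},\qquad V=\varepsilon\tau+\frac\Gamma\varepsilon+\frac{121(2\log n+G)}{\varepsilon n}.
$$

Lemmas 2–4 give $\mathrm EU\le C/\varepsilon$ and $\mathrm EV\le C\tau/\varepsilon$.

Let $k^*$ be the smallest minimizer of $\ell$ over $\{k_0,\dots,n\}$. It depends only on $\mathcal T$, so $\mathrm E\Phi(k^*)=\mathrm E\ell(k^*)$. Evaluate (5) at $\hat k$, and use $\Phi(\hat k)\le\Phi(k^*)$ and the fact that $\log(ek)/k^2$ decreases. Take expectations and replace $\varepsilon$ by $\varepsilon/4$. ∎

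**Theorem 2.** Under Assumptions 1 and 2, let $k_0=1$. For every $\varepsilon>0$,

$$
\ell(\hat k)\le(1+\varepsilon)\min_{1\le k\le n}\ell(k)+O_P(\tau).
$$

**Proof.** Fix a small $\varepsilon$ in (4) and (5). Since $\mathrm EY^2<\infty$ and the law is fixed, $\Theta^2/n\to0$ in probability. Also $T\to0$ in probability, so $U=\varepsilon+o_P(1)$. By Lemma 5, with probability tending to one,

$$
\log(ek)/k^2\le\ell(k)/c_0+2\tau\quad\text{for all }k\le n.\tag{6}
$$

Indeed, the first term on the right covers $k\le n^{3/8}$ and the second covers the rest. Thus (5) gives

$$
(1-2\varepsilon-2\varepsilon/c_0)\,\ell(\hat k)\le\ell'(k^*)+2|Z(k^*)|+O_P(\tau).
$$

By (4) and (6), $2|Z(k^*)|\le\varepsilon(1+1/c_0)\ell(k^*)+O_P(\tau)$.

To handle $\ell'(k^*)$, split $u_{k^*}^2$ into $\bar u_{k^*}^2$ and the rest. This gives

$$
\mathrm E\big(|\ell'(k^*)-\ell(k^*)|\,\big|\,\mathcal T\big)\le\sqrt{B_{k^*}\ell(k^*)/n}+2T/(k^*)^2 .
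$$

By (6), both $B_{k^*}/n$ and $T/(k^*)^2$ are $o_P(1)(\ell(k^*)+\tau)$. The conditional Markov inequality then gives $|\ell'(k^*)-\ell(k^*)|=o_P(1)(\ell(k^*)+\tau)$. The theorem follows because $c_0$ does not depend on $\varepsilon$. ∎

**Theorem 3.** Under Assumption 3, for every $\varepsilon>0$,

$$
L(\tilde k)\le(1+\varepsilon)\min_kL(k)+O_P(\tau),\qquad R(\tilde k)\le(1+\varepsilon)\min_kR(k)+O_P(\tau).
$$

**Proof.** Constants here depend on $\sigma$ and $\gamma$. Put $\beta_k=A_k\mathbf m-\mathbf m$, so that $R(k)=\|\beta_k\|_n^2+\sigma^2/k$. Let $c_{ii'}(k)=\#\{j:i,i'\in N_k(j)\}$, and define

$$
Q_1(k)=\sum_{i\ne i'}c_{ii'}(k)\xi_i\xi_{i'},\qquad Q_2(k)=\sum_j\sum_{i\in N_k(j)}\xi_i\xi_j .
$$

Expanding the squares and using $\sum_id_i(k)=nk$, we have

$$
L(k)-R(k)=2\langle A_k^\top\beta_k,\xi\rangle_n+\frac{Q_1(k)}{nk^2}+\frac1{nk^2}\sum_id_i(k)(\xi_i^2-\sigma^2),
$$

$$
\mathrm{CV}(k)-\|\xi\|_n^2-L(k)=-2\langle\beta_k,\xi\rangle_n-\frac{2Q_2(k)}{nk}.
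$$

We show that, for every $\varepsilon>0$, each of the five terms on the right has modulus at most $\varepsilon R(k)+O_P(\tau)$, uniformly in $k$. Both claims then follow from the minimality of $\tilde k$. Below, $K$ runs over powers of two, its block is $K\le k<\min(2K,n)$, and $K'=\min(2K,n-1)$.

*Linear terms.* Put $v_k=\beta_k/(\|\beta_k\|_n^2+k^{-2}+\tau)^{1/2}$. Let $e_K$ be the coordinatewise maximum of $|v_k|$ over the block. Apply Lemma 1 to $S_k=k\beta_k$ and the uniform measure on the design indices. The increments of $S_k$ have modulus at most $2$, so $\omega_t\le2\delta a_t$ and $s_k\le4n^2$. Hence

$$
\|e_K\|_n^2\le C\delta^{-1}\log n+8\delta^2/\tau\le Cn^{1/4}.
$$

On the block, $|A_k^\top v_k|\le2A_{K'}^\top e_K$ coordinatewise. The row sums of $A_{K'}$ equal $1$ and its column sums are at most $\gamma$, so its operator norm is at most $\sqrt\gamma$. Summing the squared envelopes over the $O(\log n)$ blocks and applying Nemirovski's inequality gives

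$$
\mathrm E\max_k\langle v_k,\xi\rangle_n^2+\mathrm E\max_k\langle A_k^\top v_k,\xi\rangle_n^2\le C\tau .
$$

Since $\|\beta_k\|_n^2+k^{-2}\le CR(k)$, the argument for (4) gives the required bound.

*Off-diagonal terms.* For $Q=Q_1$ or $Q_2$, the coefficients of the orthogonal products $\xi_i\xi_{i'}$, $i<i'$, are nonnegative and nondecreasing in $k$. So the increments of $Q$ over disjoint subintervals of $(0,K']$ have second moments summing to at most $\mathrm EQ(K')^2$. Each $Q(k)$ is a sum of increments over dyadic intervals, at most one of each length. The Cauchy–Schwarz inequality yields the Rademacher–Menshov bound

$$
\mathrm E\max_{k\le K'}Q(k)^2\le C\log^2n\;\mathrm EQ(K')^2 .
$$

We have $c_{ii'}(k)\le\gamma k$ and $\sum_{i\ne i'}c_{ii'}(k)\le nk^2$, so $\mathrm EQ_1(k)^2\le Cnk^3$. Similarly $\mathrm EQ_2(k)^2\le Cnk$. Let $H(k)$ be $Q_1(k)/(nk^2)$ or $Q_2(k)/(nk)$. Summing over the blocks gives

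$$
\mathrm E\max_kkH(k)^2\le Cn^{-1}\log^3n\le C\tau .
$$

Now use $2|H(k)|\le\varepsilon\sigma^2/k+kH(k)^2/(\varepsilon\sigma^2)$.

*Diagonal term.* The weights $d_i(k)/k$ lie in $[0,\gamma]$. Split $\xi_i^2$ at a level $b$ and apply Nemirovski's inequality to the centered bounded part:

$$
\mathrm E\max_k\Big|\frac1n\sum_i\frac{d_i(k)}k(\xi_i^2-\sigma^2)\Big|\le\gamma b\sqrt{\frac{8\log(2n)}n}+2\gamma\,\mathrm E(\xi^2I\{\xi^2>b\}).
$$

For $b=n^{1/4}$ the right side tends to zero. So the diagonal term is $o_P(1)/k$ uniformly in $k$, and hence $o_P(1)R(k)$. ∎

**Theorem 4.** Assume only $\mathrm EY^2<\infty$, and let $k_0=1$. For every $b>0$,

$$
\mathrm E\ell(\hat k)\le C\Big(\min_k\mathrm E\ell(k)+\frac{b^2\log n}n+\mathrm E(Y^2I\{|Y|>b\})\Big).
$$

**Proof.** Let $\eta$ be the last expectation. Put $m_b(x)=\mathrm E(YI\{|Y|\le b\}\mid X=x)$ and $v_k=f_k-m_b$. Then $\int(m-m_b)^2d\mu\le\eta$.

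Write $Y'_j=m_b(X'_j)+\zeta_j+\chi_j$, where $\chi_j=Y'_jI\{|Y'_j|>b\}$. With the convention $0/0=0$, set

$$
W=\max_k\frac{|\langle\zeta,v_k\rangle_n|}{\|v_k\|_n}+\|\chi\|_n .
$$

Given $\mathcal T$ and the validation features, the $\zeta_j$ are independent, centered and bounded by $2b$. Hoeffding's inequality and a union bound give $\mathrm EW^2\le C(b^2\log n/n+\eta)$. For every $k$, minimality of $\hat k$ implies

$$
\|v_{\hat k}\|_n^2-\|v_k\|_n^2\le2W(\|v_{\hat k}\|_n+\|v_k\|_n),
$$

and hence $\|v_{\hat k}\|_n\le\|v_k\|_n+2W$.

Put $H=\sum_iY_i^2I\{|Y_i|>b\}$. Jensen's inequality gives $f_k^2\le b^2+H/k$, so $v_k^2\le4b^2+2H/k$. Lemma 3 with $\varepsilon=1/2$ yields

$$
\frac12\int v_{\hat k}^2\,d\mu\le\|v_{\hat k}\|_n^2+\frac{4b^2(2\log n+G)+2H(1+G)}n .
$$

Take expectations, using $\mathrm E(H(1+G))\le3n\eta$ and $\mathrm E\|v_k\|_n^2\le2\mathrm E\ell(k)+2\eta$. Finally, $\ell(\hat k)\le2\int v_{\hat k}^2\,d\mu+2\eta$. ∎

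The theorems have the following consequences.

**Corollary 1 (Order of the remainder).** For every $A>1$, all sufficiently large $n$ and all $1\le k_0\le n/10$,

$$
c\Big(\frac1{k_0^2}+\frac1{n^{3/4}}\Big)\le\rho_A(n,k_0)\le C_A\Big(\frac{\log(ek_0)}{k_0^2}+\frac{\log^2n}{n^{3/4}}\Big).
$$

**Proof.** The upper bound is Theorem 1. For the lower bound, use Example 2 or Example 3, according to which term is larger. The oracle contributes $O(A/n)=o(n^{-3/4})$. ∎

**Corollary 2 (Asymptotic optimality).** In Theorem 2, if $\min_k\ell(k)/\tau\to\infty$ in probability, then $\ell(\hat k)/\min_k\ell(k)\to1$ in probability. In Theorem 3, if $\min_kR(k)/\tau\to\infty$, then $L(\tilde k)/\min_kL(k)\to1$ in probability.

**Proof.** Divide by the minimal loss and let $\varepsilon\to0$. In the second case, the proof of Theorem 3 gives $\max_k|L(k)/R(k)-1|\to0$ in probability, so $\min_kL(k)/\tau\to\infty$ in probability. ∎

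**Note 3.** The two terms in Corollary 1 behave differently.

■ The term $k_0^{-2}$ comes from training outliers. For a fixed noisy Euclidean problem it disappears in probability, because small values of $k$ already incur a loss of order $1/k$. By Note 1, it does not disappear in expectation.

■ The term $n^{-3/4}$ comes from validation outliers. It remains even when $k_0=\lfloor n/10\rfloor$.

## 6 Applications in Nonparametric Regression

**Example 4 (Minimax rates).** Let $d\ge3$, let $X\in[0,1]^d$ have a density, let $m$ be $1$-Lipschitz, and let Assumption 1 hold. By [6, Theorem 6.2],

$$
\mathrm E\ell(k)\le1/k+C_d(k/n)^{2/d}.
$$

For $k_0=\lceil n^{1/(d+2)}\log n\rceil$, Theorem 1 gives $\mathrm E\ell(\hat k)=O(n^{-2/(d+2)})$ uniformly over this class, and the remainder is of smaller order than this rate.

For $k_0=1$, Theorem 2 gives the same rate in probability for each distribution with $\mathrm E\xi^2>0$. By Note 1, there is then no rate in expectation.

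**Example 5 (Student noise).** Let the noise in Assumption 3 have a Student distribution with three degrees of freedom. Its third absolute moment is infinite, so the results of [1, 2, 13] do not apply. By Corollary 2, leave-one-out selection is asymptotically optimal whenever $\min_kR(k)\ge n^{-a}$ for some $a<3/4$ and all large $n$. This includes best risks of order $n^{-2/(d+2)}$ in every dimension and of order $n^{-4/(d+4)}$ for $d\ge2$.

**Example 6 (Universal consistency).** Let $X\in\mathbb R^d$, let distance ties have probability zero, and let $\mathrm EY^2<\infty$. Stone's theorem ([15], [6, Theorem 6.1]) gives $\mathrm E\ell(k_n)\to0$ whenever $k_n\to\infty$ and $k_n/n\to0$. Theorem 4 with $b=n^{1/4}$ then gives $\mathrm E\ell(\hat k)\to0$. More generally, in any separable metric space, hold-out selection is consistent whenever some deterministic sequence $k_n$ is.

## 7 Conclusion

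Two moments suffice for cross-validation to choose the number of neighbors optimally in probability, provided the best loss is of larger order than $n^{-3/4}\log^2n$. They do not suffice for the oracle inequality of the bounded theory. For hold-out selection, its remainder $\log n/n$ must be replaced by $k_0^{-2}+n^{-3/4}$, up to logarithms.

Three points remain open. We have not determined the logarithmic factors. For growing $k_0$, the lower bound $k_0^{-2}$ uses a growing dimension. We have proved the exponent $3/4$ sharp for the worst case of hold-out selection, but not in the settings of Theorems 2 and 3.
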